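\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\cS{\mathcal{S}}\def\cU{\mathcal{U}}\def\cA{\mathcal{A}}\def\cZ{\mathcal{Z}}
\def\cV{\mathcal{V}}\def\cW{\mathcal{W}}\def\cG{\mathcal{G}}
\def\KL{\mathrm{KL}}\def\pdim{\mathfrak{C}}
\def\subopt{\textsf{SubOpt}}\def\ci{\textsf{conf}}

\title{Offline Reinforcement Learning with Instrumental Variables\\ When the Confounders Have Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline reinforcement learning with instrumental variables when the unmeasured confounder depends on the past. The usual way to avoid a sample size exponential in the horizon is to assume that the confounder is memoryless, that is, redrawn at every step given the observed state. We show that it suffices for it to be redrawn with some probability $1-\lambda>0$, at times that are never observed. We first identify the policy value through a sum of lagged functions of the observed state, and the hidden visitation measure through products of such functions. We then give a pessimistic method that finds an $\varepsilon$-optimal policy from $\widetilde O(C^2B^2\pdim\,(H/\varepsilon)^{2+2\vartheta})$ trajectories, where $\vartheta=(2+4\log B)/\log(1/\lambda)$. Here $H$ is the effective horizon, $B$ bounds the instrumental weight, $\pdim$ is the complexity of classes of functions of one observed state, and $C$ measures coverage of the observed states visited by one policy. The confounder may take infinitely many values, no proxy for it is needed, and the observed state need not mix. A lower bound shows that the excess exponent $2\vartheta$ is optimal up to an absolute constant factor. In particular, any amount of memory can rule out the root-$N$ rate.
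\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) learns a policy from recorded trajectories. When the recorded actions were influenced by unmeasured variables, their effects are confounded. \citet{fu2022} remove this confounding with an instrumental variable (IV). They derive value function (VF)-based and marginalized importance sampling (MIS)-based identification results, and they use pessimism to learn from data that cover only the optimal policy. Their sample size is polynomial in the effective horizon $H$.

This guarantee rests on the assumption that the confounder $U_t$ is \emph{memoryless}: given the observed state $S_t$, it is independent of the past. Frailty, mood and adherence are typical confounders, and all of them persist from one visit to the next. An IV still identifies the policy value in that case, but through a product of weights along the whole trajectory, whose variance is exponential in $H$. Removing the memoryless assumption while keeping a polynomial sample size raises two challenges. (i) The observed state is not Markov, so the Bellman equation on $\cS$ fails. (ii) The conditional law of $U_t$ given $S_t$ changes with the policy, so a density ratio on $\cS$ no longer corrects the distribution shift.

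We resolve both under one condition. Given $S_t$ and the past, the confounder is a fresh draw with probability at least $1-\lambda$. Otherwise it may depend on the hidden past in any way. The memoryless model is the case $\lambda=0$.

For challenge (i), we show that a sum of $k+1$ functions, each evaluated at one lagged observed state, satisfies a Bellman equation with error of order $\lambda^{k+1}$. For challenge (ii), we follow the target policy for $k$ steps and correct the law of the \emph{observed} state after each step. Each correction shrinks the relative entropy of the \emph{hidden} state by the factor $\lambda$, even after the corrections are clipped at a constant. The hidden visitation measure is therefore reproduced by bounded products of functions of single observed states. Both objects need only logarithmically many IV weights, and both have complexity linear in $k$. Treating a window of $k$ observations as the state would instead cost $|\cS|^k$.

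Table~\ref{tab} compares the resulting guarantee with earlier ones.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Result & Condition on the hidden variable & Dependence on $(H,\varepsilon)$\\ \hline
\citet{fu2022} & memoryless & $(H/\varepsilon)^2$\\ \hline
Product IV weights & none & $\varepsilon^{-O(1+H\log B)}$\\ \hline
\citet{hu2023} & not a confounder; $(S_t,U_t)$ mixes in time $t_0$ & $\varepsilon^{-2-t_0\log B}$\\ \hline
Theorem~\ref{thm:upper} & memory $\lambda<1$ & $(H/\varepsilon)^{2+(4+8\log B)/\log(1/\lambda)}$\\ \hline
Corollary~\ref{cor:lower} (lower bound) & memory $\lambda<1$ & $\varepsilon^{-2}(H/\varepsilon)^{2\log(B/2)/\log(1/\lambda)}$\\ \hline
\end{tabular}
\caption{Sample sizes up to logarithmic factors, where $B$ bounds the one-step weight. The third row concerns evaluation of the average reward.}
\label{tab}
\end{table}

\vskip5pt
\noindent\textbf{Contribution.}
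First, we establish VF- and MIS-based identification results for confounders with memory (Lemmas~\ref{lem:vf} and~\ref{lem:mis}). Second, we prove a polynomial sample complexity for every $\lambda<1$ under single-policy coverage of the observed states (Theorem~\ref{thm:upper}). The theorem allows general function classes and estimated IV weights. For finite $\cS$ it needs no realizability assumption and is linear in $|\cS|$. Third, we show that the degree of the polynomial is optimal up to an absolute constant factor (Theorem~\ref{thm:lower}). To our knowledge, the upper bound is new even for partially observed processes without confounding.

\vskip5pt
\noindent\textbf{Related Work.}
The one-step IV weight is due to \citet{wang2018}. \citet{michael2020} multiply such weights over time, and \citet{fu2022} extend them to several actions. Other IV methods for sequential decisions include those of \citet{liao2021} for additive confounding and \citet{chen2023} for partial identification. \citet{xu2023} evaluate policies under a no-interaction condition on outcomes, with extensions to higher-order and partially observed models. \citet{kausik2024} contrast confounders with and without memory in the absence of an IV.

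For general hidden states, proxy variables and future-dependent value functions give identification, and in several cases polynomial bounds \citep{tennenholtz2020,lu2022,uehara2023,zhang2024}. These results require the observations to reveal the hidden state, through rank, completeness or outcome coverage conditions. We impose no such condition. \citet{jajoo2026} and \citet{luo2026} prove recent exponential lower bounds in this line, and \citet{zhu2026} study coverage in belief space.

The closest rate result is that of \citet{hu2023}, who weight a short window of actions in an unconfounded process. Their exponent depends on the mixing time of the pair $(S_t,U_t)$, so it degrades when the observed state moves slowly. Ours depends only on the memory of $U_t$. Our lower bound uses a hidden counter, as theirs does. Finite-window methods based on filter stability \citep{kara2022,golowich2023} work with general functions of a window, whose complexity is exponential in its length.

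We borrow three further ideas. Lemma~\ref{lem:vf} is a last-exit decomposition of a split chain \citep{nummelin1978}. The use of relative entropy in Lemma~\ref{lem:mis} is inspired by the analysis of approximate filters in \citet{boyen1998}. Pessimism over a set defined by weighted Bellman residuals follows \citet{jiang2020} and \citet{fu2022}.

\vskip5pt
\noindent\textbf{Roadmap.}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:id} gives the assumptions and identification results. The method is in Section~\ref{sec:alg} and its analysis in Section~\ref{sec:theory}. Complete proofs are in the appendix.

\section{Confounded Markov Decision Processes with Memory}\label{sec:model}

\noindent\textbf{Confounded MDPs.}
The state is $X_t=(S_t,U_t)\in\cS\times\cU$, where $S_t$ is observed and $U_t$ is not. Both spaces are standard Borel. The IV space $\cZ$ and the action space $\cA$ are finite. A trajectory starts from $X_0\sim\nu$. Conditionally on everything drawn earlier, it evolves by
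\begin{equation}\label{eq:model}
Z_t\sim\Theta(S_t,\cdot),\qquad A_t\sim b(\cdot\mid S_t,U_t,Z_t),\qquad (R_t,X_{t+1})\sim \mathsf P(\cdot\mid X_t,A_t),
\end{equation}
with $R_t\in[0,1]$. Thus $Z_t$ is independent of $U_t$ given $S_t$, and it affects the future only through $A_t$. The laws $\nu$, $b$ and $\mathsf P$ are unknown.

The data are $N$ independent trajectories of $(S_t,Z_t,A_t,R_t,S_{t+1})$. Each has at least $T+\log N$ decision points, where $T\ge1$ is the number of steps over which we measure coverage.

\vskip5pt
\noindent\textbf{Value Function and Performance Metric.}
A policy $\pi$ draws $A_t\sim\pi(\cdot\mid S_t)$ and starts from the same law $\nu$. For a discount factor $\gamma\in(0,1)$, let $H=1/(1-\gamma)$ and
\[
V^\pi(x)=\EE_\pi\Big[\sum_{t\ge0}\gamma^tR_t\,\Big|\,X_0=x\Big],\qquad J(\pi)=(1-\gamma)\int V^\pi\,d\nu .
\]
We fix a class $\Pi$ and a comparator $\pi^*\in\Pi$, for example an optimal policy in $\Pi$, and set $\subopt(\pi)=J(\pi^*)-J(\pi)$.

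Let $P_\pi$ be the transition kernel of $X_t$ under $\pi$. Define $p^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\nu P_\pi^t$, and let $\mu$ be the average of the laws of $X_0,\dots,X_{T-1}$ in the data. Their marginals on $\cS$ are denoted by $d^\pi$ and $d^b$.

\vskip5pt
\noindent\textbf{Why is Memory Challenging?}
An error in a Bellman equation affects $J(\pi)$ through its mean under $p^\pi$. Without memory, $p^\pi$ is obtained by reweighting $\mu$ with $d^\pi/d^b$. With memory, this reweighting gives the wrong law of $U$. Moreover, the ratio of $p^\pi$ to $\mu$ can be unbounded even when $d^\pi=d^b$. A learner therefore has to reconstruct a law of $U$ that it never observes and that the data need not cover.

\vskip5pt
\noindent\textbf{Notation.}
We write $c$ for positive absolute constants, $\EE$ for expectation under \eqref{eq:model}, and $\widehat\EE$ for the average over the $N$ trajectories. For a finite measure $q$ on $\cS\times\cU$, we write $|q|$ for its mass and $q_S$ for its marginal on $\cS$, and we set $\EE_{q,\pi}[F]=\int\EE_\pi[F\mid X_0=x]\,q(dx)$. For a function $a$ on $\cS$, the measure $a\cdot q$ has density $a(s)$ with respect to $q$. Finally, $\|p-q\|_1=\sup_{|f|\le1}\int f\,d(p-q)$.

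\section{Assumptions and Identification Results}\label{sec:id}

\begin{assumption}[IV weight]\label{ass:iv}
There is a function $\omega$ with $|\omega|\le B$ such that
\[
\sum_{z\in\cZ}\Theta(s,z)\,b(a\mid s,u,z)\,\omega(s,z,a)=1\qquad\text{for all }(s,u,a).
\]
\end{assumption}

Necessarily $B\ge1$. The assumption follows from the independent compliance condition of \citet{fu2022}. There $\cZ=\cA$ has $K$ elements, and
\[
\Delta(s,a)=b(a\mid s,u,a)-\frac1{K-1}\sum_{z\ne a}b(a\mid s,u,z)
\]
does not depend on $u$, with $|\Delta|$ and $\Theta$ bounded away from zero. One takes $\omega=1/(\Delta\Theta)$ if $z=a$ and $\omega=-1/((K-1)\Delta\Theta)$ otherwise. Without confounding, the inverse propensity also qualifies.

\begin{definition}
Fix $\lambda\in[0,1)$ and a probability kernel $m(du\mid s)$. A finite measure $q$ on $\cS\times\cU$ is \emph{fresh} if $q\ge(1-\lambda)\,q_S\otimes m$.
\end{definition}

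\begin{assumption}[Memory $\lambda$]\label{ass:mem}
For a known $\lambda<1$ and some unknown $m$, the law $\nu$ is fresh, and so is the law of $X_{t+1}$ given $(X_t,A_t)=(x,a)$ for every $(x,a)$.
\end{assumption}

Any upper bound on $\lambda$ that is smaller than one may be used. The assumption holds, for example, if $\cU$ is finite and the conditional probabilities of $U_t$ given $S_t$ and the past are bounded below. It allows actions to affect future confounders. It places no restriction on how $S_{t+1}$ is generated from $(X_t,A_t)$.

The conditioning on $S_t$ matters. Let $\zeta_t$ be independent fair bits, $U_t=(\zeta_{t-1},\zeta_t)$, and $S_{t+1}=S_t+\zeta_{t-1}+\zeta_t \pmod 2$. The process $U_t$ forgets its own past in two steps, yet the hidden bit $S_t+\zeta_{t-1}$ is kept forever.

We start from the known product formula \citep{michael2020,fu2022}. Let $\rho_t^\pi=\pi(A_t\mid S_t)\,\omega(S_t,Z_t,A_t)$ and $\rho^\pi_{t:t'}=\prod_{j=t}^{t'}\rho_j^\pi$. An empty product equals one.

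\begin{lemma}\label{lem:iv}
Under Assumption~\ref{ass:iv}, every bounded function $F$ of $(S_t,R_t,\dots,S_{t'},R_{t'},S_{t'+1})$ satisfies $\EE[\rho^\pi_{t:t'}F\mid X_t]=\EE_\pi[F\mid X_t]$.
\end{lemma}
\begin{proof}
The proof is in \S\ref{prf:iv}.
\end{proof}

We will apply this formula only to windows of logarithmic length.

\subsection{Value Function-based Identification}

Fix an integer $k\ge0$. For a tuple $v=(v_0,\dots,v_k)$ of functions from $\cS$ to $[0,H]$ and for $t\ge k$, define the lagged value and its residual by
\[
Y_t(v)=(1-\lambda)\sum_{j=0}^k\lambda^jv_j(S_{t-j}),\qquad D_t(v)=R_t+\gamma Y_{t+1}(v)-Y_t(v).
\]
Note that $|D_t(v)|\le H$. We also set $\beta=\lambda^{k+1}H$ and
\[
L^\pi(v)=(1-\gamma)\,\EE_{\nu,\pi}\Big[\sum_{t<2k}\gamma^tR_t+\gamma^{2k}Y_{2k}(v)\Big].
\]

\begin{lemma}[Lagged Bellman equation]\label{lem:vf}
Under Assumption~\ref{ass:mem}, each policy $\pi$ has a tuple $v^\pi$, given by \eqref{eq:vj} below, such that
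\[
J(\pi)-\beta\le L^\pi(v^\pi)\le J(\pi),\qquad \big|\EE_{q,\pi}[D_k(v^\pi)]\big|\le\beta|q|\quad\text{for every fresh }q.
\]
Moreover, every tuple $v$ satisfies
\begin{equation}\label{eq:tele}
J(\pi)-L^\pi(v)=\gamma^k\,\EE_{p_k,\pi}[D_k(v)],\qquad\text{where }p_k=\gamma^kp^\pi P_\pi^k .
\end{equation}
\end{lemma}
\begin{proof}
The proof is in \S\ref{prf:vf}.
\end{proof}

The term with lag $j$ accounts for the event that the confounder was last redrawn $j$ steps ago. We do not observe this event. Its contribution to the mean nevertheless depends only on the law of $S_{t-j}$.

\subsection{Marginalized Importance Sampling-based Identification}

By \eqref{eq:tele}, it remains to reproduce the measure $p_k$ from the data. Fix $C\ge1$. A \emph{test} is a tuple $g=(g_0,\dots,g_l)$ with $0\le l\le k$, where $g_0\colon\cS\to[0,C]$ and $g_j\colon\cS\to[0,e]$ for $j\ge1$. It defines a measure on $\cS\times\cU$ by
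\[
\mu_g^\pi(E)=\EE_{\mu,\pi}\big[g_0(S_0)\cdots g_l(S_l)\,\mathbf 1\{X_l\in E\}\big].
\]

\begin{lemma}[Product-form weights]\label{lem:mis}
Let Assumption~\ref{ass:mem} hold, let $d^\pi\le Cd^b$, and let $\xi\in(0,1)$ satisfy $\lambda^{k+1}\le\xi^2$. There are tests $g^{(0)},\dots,g^{(k)}$ such that $q=\sum_{i=0}^k\mu^\pi_{g^{(i)}}$ satisfies
\begin{equation}\label{eq:mis}
|q|\le1,\qquad \|q-p_k\|_1\le\xi\Big(1+\sqrt{2k+2\log(1/\xi)}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The proof is in \S\ref{prf:mis}.
\end{proof}

This lemma is the main step of the paper. Its coverage condition and its tests involve only $\cS$, whereas its conclusion holds in total variation on $\cS\times\cU$. When $\lambda=0$ and $k=0$, the single test $d^\pi/d^b$ reproduces $p_0$ exactly.

\section{Instrumental-Variable-Assisted RL with Pessimism}\label{sec:alg}

Let $\widehat\omega$ be an estimate of $\omega$, and define $\widehat\rho^\pi$ from it. Let $\cV$, $\cW_0$ and $\cW_1$ be classes of functions on $\cS$ with values in $[0,H]$, $[0,C]$ and $[0,e]$, respectively. The class of tests is $\cG=\bigcup_{l=0}^k\cW_0\times\cW_1^l$. For $v\in\cV^{k+1}$ and $g=(g_0,\dots,g_l)\in\cG$, define
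\begin{align*}
\widehat\Phi^\pi(v,g)&=\widehat\EE\Big[\frac1T\sum_{t<T}\widehat\rho^\pi_{t:t+l+k}\,\Big(\prod_{j=0}^lg_j(S_{t+j})\Big)\big(D_{t+l+k}(v)-\beta\big)\Big],\\
\widehat L^\pi(v)&=(1-\gamma)\,\widehat\EE\Big[\widehat\rho^\pi_{0:2k-1}\Big(\sum_{t<2k}\gamma^tR_t+\gamma^{2k}Y_{2k}(v)\Big)\Big].
\end{align*}
Given a threshold $\alpha$, the method returns
\begin{equation}\label{eq:alg}
\widehat\pi\in\arg\max_{\pi\in\Pi}\ \inf_{v\in\ci(\pi)}\widehat L^\pi(v),\qquad
\ci(\pi)=\Big\{v\in\cV^{k+1}:\ \sup_{g\in\cG}\widehat\Phi^\pi(v,g)\le\alpha\Big\}.
\end{equation}
If the maximum is not attained, any $1/N$-maximizer may be used. The slack $\beta$ is placed inside the weighted average so that it scales with the mass of $\mu_g^\pi$. For $\lambda=0$ and $k=0$, the rule \eqref{eq:alg} is a one-sided version of the VF-based method of \citet{fu2022}.

\section{Theoretical Results}\label{sec:theory}

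\begin{assumption}\label{ass:class}
The following statements hold.
\begin{itemize}
\item[(a)] There is $\pdim\ge1$ such that, for all $\epsilon\in(0,1]$, each of $\cV/H$, $\cW_0/C$, $\cW_1/e$ and $\Pi$ contains an $\epsilon$-cover in the supremum norm of size at most $(3/\epsilon)^{\pdim}$.
\item[(b)] The function $\widehat\omega$ is fixed independently of the data, $|\widehat\omega|\le B$, and $\EE|(\widehat\omega-\omega)(S_t,Z_t,A_t)|\le\eta$ at every decision point $t$.
\end{itemize}
\end{assumption}

Part (b) allows $\Theta$ and $\Delta$ to be estimated on a separate sample. If they are known, then $\eta=0$.

We now fix the tuning parameters. For $\delta\in(0,1)$, let $\iota=\log(3N/\delta)$ and
\begin{equation}\label{eq:tune}
\vartheta=\frac{2+4\log B}{\log(1/\lambda)},\qquad
\epsilon_N=CB\Big(\sqrt{\frac{\pdim\iota}{N}}+\eta\Big),\qquad
\xi=\epsilon_N^{1/(1+\vartheta)},
\end{equation}
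with $\vartheta=0$ if $\lambda=0$. We assume $\epsilon_N<1$, since otherwise the bound below is trivial. Let $k$ be the smallest nonnegative integer with $\lambda^{k+1}\le\xi^2$. Let $\alpha=c_0H(k+1)(eB^2)^k\epsilon_N$ for a sufficiently large absolute constant $c_0$.

\subsection{Upper Bound for the Pessimistic Method}

\begin{assumption}[Coverage and realizability]\label{ass:real}
We have $v^\pi\in\cV^{k+1}$ for all $\pi\in\Pi$. In addition, $d^{\pi^*}\le Cd^b$, and $\cG$ contains tests that satisfy \eqref{eq:mis} for $\pi^*$.
\end{assumption}

As in \citet{fu2022}, value functions are modeled for all policies and weights for one.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:iv}, \ref{ass:mem}, \ref{ass:class} and~\ref{ass:real}, with probability at least $1-\delta$,
\[
\subopt(\widehat\pi)\le c\,\iota^2H\bigg(CB\Big(\sqrt{\frac{\pdim\iota}{N}}+\eta\Big)\bigg)^{1/(1+\vartheta)} .
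\]
In particular, if $\eta\le\sqrt{\pdim\iota/N}$, then $\subopt(\widehat\pi)\le\varepsilon$ once $N\ge C^2B^2\pdim\iota\,(c\,\iota^2H/\varepsilon)^{2+2\vartheta}$.
\end{theorem}
\begin{proof}[Proof Sketch]
Every test measure is fresh. By Lemma~\ref{lem:vf}, the tuple $v^\pi$ therefore lies in $\ci(\pi)$, and no policy is overvalued by more than $\alpha$. For $\pi^*$, Lemma~\ref{lem:mis} shows that $k+1$ of the constraints add up to approximately the right-hand side of \eqref{eq:tele}. Hence $\pi^*$ is undervalued by at most about $H\xi+(k+1)\alpha$. The choice of $k$ balances these two terms. The full argument is in \S\ref{prf:upper}.
\end{proof}

The exponent does not depend on $H$, $\cS$, $\cU$ or any mixing time of the observed state. The factors $\pdim$ and $C^2$ enter the sample size linearly for every $\lambda$. As $\lambda\to0$, the rate approaches $N^{-1/2}$.

For a finite observed state space, Lemmas~\ref{lem:vf} and~\ref{lem:mis} make realizability automatic.

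\begin{corollary}\label{cor:tab}
Let $\cS$ be finite, let $\Pi$ be the class of all policies, and let $\omega$ be known. Under Assumptions~\ref{ass:iv} and~\ref{ass:mem} and the condition $d^{\pi^*}\le Cd^b$, Theorem~\ref{thm:upper} holds with $\pdim=|\cS||\cA|$ and $\eta=0$.
\end{corollary}
\begin{proof}
Let $\cV$, $\cW_0$ and $\cW_1$ contain all functions with the stated ranges.
\end{proof}

If the data are stationary, a single long trajectory is enough. Its mixing time then changes the effective sample size and leaves the exponent unchanged.

\begin{corollary}\label{cor:erg}
Suppose that $\nu$ is stationary for the kernel $P_b$ of $X_t$ in the data, and that $\int\|P_b^t(x,\cdot)-\nu\|_1\,\nu(dx)\le4e^{-t/t_{\rm mix}}$ for all $t$. Given $N$ trajectories with $T'$ decision points each, let
\[
\ell_1=\lceil\log(NT')\rceil+1,\qquad \ell_2=\lceil t_{\rm mix}\log(2NT'/\delta)\rceil,\qquad n=N\lfloor T'/(\ell_1+\ell_2)\rfloor,
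\]
and assume $n\ge1$. Run the method on $n$ segments of length $\ell_1$ separated by gaps of length $\ell_2$. Then Theorem~\ref{thm:upper} holds with $(n,1)$ in place of $(N,T)$, with probability at least $1-2\delta$.
\end{corollary}
\begin{proof}
The proof is in \S\ref{prf:erg}.
\end{proof}

\subsection{Lower Bound}

We now show that the dependence of the exponent on $\lambda$ and $B$ cannot be removed. We use a uniform binary IV, two actions, and a known compliance $\Delta\in(0,1)$, so that $B=2/\Delta$.

\begin{theorem}\label{thm:lower}
Let $\lambda\in(0,1)$, and let $H\ge2$ and $L\ge1$ be integers such that $\kappa=H(1-\lambda)\lambda^{L-1}/2\le1$. There are two models with $|\cS|=3$ that satisfy Assumptions~\ref{ass:iv} and~\ref{ass:mem}, have $d^\pi\le64\,d^b$ for every $\pi$ when $T=H$, and have the following property. If a learner observes
\[
N\le\frac{1-\lambda}{8\kappa^2\Delta^{2L}}
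\]
trajectories of any length, then in one of the two models its output is worse than a constant policy by at least $\gamma^{2L}\kappa/128$ with probability at least $1/4$.
\end{theorem}
\begin{proof}
The proof is in \S\ref{prf:lower}.
\end{proof}

\begin{corollary}\label{cor:lower}
Consider learners that succeed with probability greater than $3/4$ on the models of Theorem~\ref{thm:lower}.
\begin{itemize}
\item[(a)] For each $\lambda,\Delta\in(0,1)$ there is $c'>0$ such that, if $\varepsilon\le c'$ and $\log(H/\varepsilon)\le c'H$, then suboptimality below $\varepsilon$ requires
\[
N\ge c'\,\varepsilon^{-2}\,(H/\varepsilon)^{2\log(1/\Delta)/\log(1/\lambda)} .
\]
\item[(b)] If $\Delta<\gamma^2$, then for every $\lambda\in(0,1)$ no learner has suboptimality $\widetilde O(N^{-1/2})$.
\item[(c)] If $\lambda=1-1/H$, then suboptimality below $2^{-14}$ requires $N\ge\Delta^{-2H}/(2H)$.
\end{itemize}
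\end{corollary}
\begin{proof}
The proof is in \S\ref{prf:corlower}.
\end{proof}

For $\Delta\le1/2$, the excess exponent $2\vartheta$ in Theorem~\ref{thm:upper} is at most $11$ times the exponent of $H/\varepsilon$ in part (a). The price of memory is therefore a factor $(H/\varepsilon)^{\Theta(\log B/\log(1/\lambda))}$. Part (c) shows that the curse of horizon returns once the confounder remembers for as long as the horizon.

\section{Conclusion}

Instrumental variables give polynomial sample complexity in offline RL whenever the confounder forgets at a fixed positive rate. Coverage is needed only for the observed states of one policy, and the degree of the polynomial is determined, up to an absolute constant, by the strength of the IV and the length of the memory. Three questions remain open. We do not know the exact constant in the exponent. Our guarantee is statistical, and we do not claim that \eqref{eq:alg} can be solved in polynomial time. Finally, Assumption~\ref{ass:mem} is uniform over the past, so it excludes unbounded autoregressive confounders.

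\appendix

\section{Proofs of Results in \S\ref{sec:id}}

Fix $\pi$ and write $P=P_\pi$. Fresh measures are closed under nonnegative mixtures and under multiplication by bounded nonnegative functions of $s$. By Assumption~\ref{ass:mem}, the measure $qP$ is fresh for every $q$. It follows that $p^\pi$, $\mu$ and all $\mu_g^\pi$ are fresh.

Define the linear map
\[
qM=(1-\lambda)\,q_S\otimes m+\lambda q .
\]
It preserves the marginal on $\cS$ and commutes with multiplication by functions of $s$. Every fresh $q$ can be written as $q=q'M$, where
\[
q'=\lambda^{-1}\big(q-(1-\lambda)\,q_S\otimes m\big)
\]
is a nonnegative measure with $q'_S=q_S$. If $\lambda=0$, we take $q'=q$. Applying this to each $P(x,\cdot)$ gives a Markov kernel $P'$ with $P=P'M$.

\subsection{Proof of Lemma~\ref{lem:iv}}\label{prf:iv}

Condition on the history before $Z_j$ is drawn, with $X_j=x=(s,u)$. For bounded $h$, the conditional mean of $\rho_j^\pi\,h(R_j,X_{j+1})$ is
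\[
\sum_a\pi(a\mid s)\Big(\sum_z\Theta(s,z)\,b(a\mid s,u,z)\,\omega(s,z,a)\Big)\int h\,d\mathsf P(\cdot\mid x,a)
=\sum_a\pi(a\mid s)\int h\,d\mathsf P(\cdot\mid x,a).
\]
Apply this identity for $j=t',t'-1,\dots,t$. \qed

\subsection{Proof of Lemma~\ref{lem:vf}}\label{prf:vf}

Define
\begin{equation}\label{eq:vj}
v_j^\pi(s)=\int\big((P')^jV^\pi\big)(s,u)\,m(du\mid s)\in[0,H].
\end{equation}
Let $q$ be fresh and let $q_t=qP^t$. For $t\ge1$, the identity $P=P'M$ gives
\[
q_t=(1-\lambda)(q_t)_S\otimes m+\lambda q_{t-1}P'.
\]
For $t\ge k$, apply this $k$ times and then use $q_{t-k}=q_{t-k}'M$. This yields
\[
q_t=(1-\lambda)\sum_{j=0}^k\lambda^j\big((q_{t-j})_S\otimes m\big)(P')^j+\lambda^{k+1}q'_{t-k}(P')^k .
\]
Integrating $V^\pi$, which takes values in $[0,H]$, we obtain
\begin{equation}\label{eq:gap}
e_t:=\EE_{q,\pi}\big[V^\pi(X_t)-Y_t(v^\pi)\big]\in[0,\beta|q|]\qquad\text{for }t\ge k.
\end{equation}
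The Bellman equation on $\cS\times\cU$ gives $\EE_{q,\pi}[D_k(v^\pi)]=e_k-\gamma e_{k+1}$, which is at most $\beta|q|$ in absolute value. With $q=\nu$, it gives $J(\pi)-L^\pi(v^\pi)=(1-\gamma)\gamma^{2k}e_{2k}\in[0,\beta]$.

For any $v$, telescoping yields
\[
J(\pi)-L^\pi(v)=(1-\gamma)\sum_{t\ge0}\gamma^{2k+t}\,\EE_{\nu,\pi}[D_{2k+t}(v)].
\]
The residual $D_{2k+t}(v)$ depends only on the trajectory from time $k+t$ onward. Its mean is therefore $\EE_{\nu P^{k+t},\pi}[D_k(v)]$. Summing over $t$ proves \eqref{eq:tele}. \qed

\subsection{Proof of Lemma~\ref{lem:mis}}\label{prf:mis}

For measures of equal mass, let $\KL(p\|q)=\int\log(dp/dq)\,dp$. This quantity is jointly convex and does not increase under a Markov kernel. Pinsker's inequality reads $\|p-q\|_1^2\le2|p|\,\KL(p\|q)$. If $p_S=q_S$, then $pM$ and $qM$ share the component $(1-\lambda)p_S\otimes m$, so convexity gives
\begin{equation}\label{eq:contract}
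\KL(pM\|qM)\le\lambda\,\KL(p\|q).
\end{equation}

Let $p_t=\gamma^tp^\pi P^t$. Since $\gamma p^\pi P\le p^\pi$, we have $(p_t)_S\le d^\pi\le Cd^b$ for all $t$. Set $\epsilon_0=e^{-k}\xi$. We construct measures $q_0,\dots,q_k$ such that
\begin{equation}\label{eq:ind}
(q_t)_S=(p_t)_S,\qquad \KL(p_t\|q_t)\le\lambda^{t+1}\log(1/\epsilon_0).
\end{equation}

\vskip5pt
\noindent\textbf{Initial Step.}
Let $w\le C$ be the density of $d^\pi$ with respect to $d^b$. Set
\[
h_0=(1-\epsilon_0)w,\qquad q_0=h_0\cdot\mu+\epsilon_0p_0 .
\]
Then $q_0=q_0'M$ with $q_0'=h_0\cdot\mu'+\epsilon_0p_0'$. The measure $q_0'$ has marginal $d^\pi$ and dominates $\epsilon_0p_0'$, so $\KL(p_0'\|q_0')\le\log(1/\epsilon_0)$. Now \eqref{eq:contract} gives \eqref{eq:ind} for $t=0$. The term $\epsilon_0p_0$ cannot be obtained from the data, and we remove it in the last step.

\vskip5pt
\noindent\textbf{Inductive Step.}
Let $t\ge1$, and put $\bar p=\gamma p_{t-1}P'$ and $r=\gamma q_{t-1}P'$. These measures have equal mass, $p_t=\bar pM$, and
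\[
\KL(\bar p\|r)\le\KL(p_{t-1}\|q_{t-1})<\infty .
\]
Hence $f=d\bar p_S/dr_S$ exists. Let $a_t=\min\{f,e\}$. The measure $\bar p_S-a_t\cdot r_S$ lies between $0$ and $(p_t)_S\le Cd^b$, so it has a density $h_t\colon\cS\to[0,C]$ with respect to $d^b$. Define
\[
\bar q=a_t\cdot r+h_t\cdot\mu',\qquad q_t=\bar qM .
\]
By construction $\bar q_S=\bar p_S$. Since $\bar q\ge a_t\cdot r$ and $a_t>0$ almost everywhere under $\bar p$,
\[
\KL(\bar p\|\bar q)\le\KL(\bar p\|r)-\int\log a_t\,d\bar p_S .
\]
For every $y\ge0$ we have $y\log\min\{y,e\}\ge y-1$. Indeed, this is the standard inequality when $y\le e$, and the left-hand side equals $y$ when $y>e$. Consequently,
\[
\int\log a_t\,d\bar p_S=\int f\log\min\{f,e\}\,dr_S\ge\int(f-1)\,dr_S=0 .
\]
Thus $\KL(\bar p\|\bar q)\le\KL(p_{t-1}\|q_{t-1})$, and \eqref{eq:contract} proves \eqref{eq:ind} for $t$.

\vskip5pt
\noindent\textbf{Combining Everything.}
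The construction satisfies the recursion $q_t=\gamma a_t\cdot(q_{t-1}P)+h_t\cdot\mu$. Unrolling it gives
\[
q_k=\sum_{i=0}^k\mu^\pi_{g^{(i)}}+q_{\rm rem},\qquad g^{(i)}=(h_i,\gamma a_{i+1},\dots,\gamma a_k).
\]
Here $q_{\rm rem}\ge0$ is the image of $\epsilon_0p_0$ under $k$ transitions and $k$ multiplications by functions bounded by $e$. Hence $|q_{\rm rem}|\le\epsilon_0e^k=\xi$. Each $g^{(i)}$ is a test, and $q=q_k-q_{\rm rem}$ has mass at most $|q_k|=\gamma^k\le1$. By \eqref{eq:ind} and Pinsker's inequality,
\[
\|q-p_k\|_1\le\xi+\sqrt{2\lambda^{k+1}\log(1/\epsilon_0)}\le\xi\Big(1+\sqrt{2k+2\log(1/\xi)}\Big).
\]
This proves the lemma. \qed

\section{Proofs of the Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{prf:upper}

\noindent\textbf{Size of $k$.}
Since $\epsilon_N\ge N^{-1/2}$, we have $\log(1/\xi)\le\log N/(2+2\vartheta)$. If $\lambda>0$, the minimality of $k$ gives $k\le2\log(1/\xi)/\log(1/\lambda)$. If $\lambda=0$, then $k=0$. In both cases,
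\begin{equation}\label{eq:k}
2k\le\log N,\qquad (eB^2)^k\le\xi^{-\vartheta},\qquad \alpha\le c_0H(k+1)\xi .
\end{equation}
The statistics use at most $T+2k$ decision points, so they can be computed from the data.

\vskip5pt
\noindent\textbf{Uniform Deviation.}
Let $\Phi^\pi(v,g)=\EE_{\mu_g^\pi,\pi}[D_k(v)-\beta]$. The residual $D_{t+l+k}(v)$ depends only on the trajectory from time $t+l$ onward. If $\widehat\omega=\omega$, then Lemma~\ref{lem:iv} and the Markov property at time $t+l$ show that $\widehat\Phi^\pi(v,g)$ has mean $\Phi^\pi(v,g)$. Likewise, $\widehat L^\pi(v)$ has mean $L^\pi(v)$.

Both statistics are averages of $N$ independent variables bounded by $\Gamma=2HCe^kB^{2k+1}$. Each term contains at most $2k+1$ weights. Replacing $\omega$ by $\widehat\omega$ in one weight at a time changes the mean by at most $(2k+1)\Gamma\eta$ in total.

Now replace $\pi$, each $v_j$ and each $g_j$ by a nearest element of the $1/N$-covers in Assumption~\ref{ass:class}. This changes each variable by at most $(3k+3)\Gamma/N$. It leaves at most $(k+2)(3N)^{(2k+3)\pdim}$ statistics. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all $(\pi,v,g)$ satisfy
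\begin{equation}\label{eq:dev}
\max\big\{|\widehat\Phi^\pi(v,g)-\Phi^\pi(v,g)|,\ |\widehat L^\pi(v)-L^\pi(v)|\big\}\le c\,\Gamma(k+1)\Big(\sqrt{\frac{\pdim\iota}{N}}+\eta\Big)\le\alpha .
\end{equation}
We work on this event and write $\widehat J(\pi)=\inf_{v\in\ci(\pi)}\widehat L^\pi(v)$.

\vskip5pt
\noindent\textbf{Pessimism.}
Every $\mu_g^\pi$ is fresh, so Lemma~\ref{lem:vf} gives $\Phi^\pi(v^\pi,g)\le0$. By \eqref{eq:dev} and Assumption~\ref{ass:real}, we get $v^\pi\in\ci(\pi)$. Therefore
\begin{equation}\label{eq:pess}
\widehat J(\pi)\le L^\pi(v^\pi)+\alpha\le J(\pi)+\alpha\qquad\text{for all }\pi\in\Pi .
\end{equation}

\vskip5pt
\noindent\textbf{The Comparator.}
Let $v\in\ci(\pi^*)$. By \eqref{eq:dev}, we have $\Phi^{\pi^*}(v,g)\le2\alpha$ for all $g\in\cG$. Sum this over the $k+1$ tests in Assumption~\ref{ass:real}, and let $q$ be the corresponding measure. Since $|q|\le1$,
\[
\EE_{q,\pi^*}[D_k(v)]\le\beta+2(k+1)\alpha .
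\]
We have $|D_k(v)|\le H$ and $\beta\le H\xi$. Thus \eqref{eq:tele} and \eqref{eq:mis} imply
\[
J(\pi^*)-L^{\pi^*}(v)\le H\xi\Big(2+\sqrt{2k+2\log(1/\xi)}\Big)+2(k+1)\alpha .
\]
By \eqref{eq:dev}, the same bound holds for $J(\pi^*)-\widehat J(\pi^*)$ after adding $\alpha$. Combining this with \eqref{eq:pess} and the choice of $\widehat\pi$, we obtain
\[
\subopt(\widehat\pi)\le H\xi\Big(2+\sqrt{2k+2\log(1/\xi)}\Big)+(2k+4)\alpha+\frac1N\le c\,\iota^2H\xi,
\]
where the last step uses \eqref{eq:k}. \qed

\subsection{Proof of Corollary~\ref{cor:erg}}\label{prf:erg}

By stationarity, each segment has the law of a trajectory started from $\nu$. By the Markov property, replacing one segment by a copy independent of the earlier segments changes their joint law by at most $2e^{-\ell_2/t_{\rm mix}}\le\delta/(NT')$ in total variation. The joint law of all $n$ segments is thus within $\delta$ of the product law. Since $\ell_1\ge1+\log n$, Theorem~\ref{thm:upper} applies to the independent copies with $T=1$. \qed

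\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{prf:lower}

\noindent\textbf{Construction.}
Let $\cZ=\cA=\{0,1\}$, $\cU=\{0,1,\dots,L\}$ and $\cS=\{\circ,+,-\}$. The IV is uniform, and
\[
b(1\mid s,u,z)=\begin{cases}1-\Delta+\Delta z,&u=0,\\ \Delta z,&u\ge1.\end{cases}
\]
The compliance equals $\Delta$ for every $u$, so Assumption~\ref{ass:iv} holds with $B=2/\Delta$.

At each time $t\ge0$, independently with probability $1-\lambda$, the confounder is redrawn uniformly from $\{0,1\}$. If it is not redrawn, then $U_t=U_{t-1}+1$ when $t\ge1$, $1\le U_{t-1}<L$ and $A_{t-1}=1$, and $U_t=0$ otherwise. We say that the counter \emph{fires} at time $t$ if $U_t=L$ and $A_t=1$.

The observed state starts at $\circ$, and the states $+$ and $-$ are absorbing. The rewards at $\circ$, $+$ and $-$ are $1/2$, $1$ and $0$. From $\circ$, independently with probability $1/H$, a \emph{background jump} moves the state to a uniform element of $\{+,-\}$. If there is no background jump and the counter fires, the state moves to $\sigma$. Otherwise it stays at $\circ$. The two models differ only in $\sigma\in\{+,-\}$. The redraw of $U_t$ is independent of $S_t$ and of the past, so both models satisfy Assumption~\ref{ass:mem}.

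The counter fires at time $t\ge L-1$ exactly when three things happen: it is redrawn to $1$ at time $t-L+1$, it is not redrawn in the next $L-1$ steps, and all $L$ actions equal $1$. Let $E_t$ be the intersection of the first two events. Then $\PP(E_t)=\kappa/H$. In the data, the counter fires at time $t$ with probability $(\kappa/H)(\Delta/2)^L$, and in that case the last $L$ pairs $(Z,A)$ all equal $(1,1)$.

\vskip5pt
\noindent\textbf{Coverage.}
Since $H\ge2$, we have $\gamma^H\ge1/4$. In the data, the process $(U_t,Z_t,A_t)$ is independent of the coins that govern background jumps. For $t<H$ this gives
\[
\PP(S_t=\circ)\ge\gamma^H\big(1-\kappa(\Delta/2)^L\big)\ge\tfrac18 .
\]
Counting background jumps alone, each absorbing state has probability at least $t/(16H)$ at time $t$. Averaging over $t<H$ gives $d^b(s)\ge1/64$ for all $s$.

\vskip5pt
\noindent\textbf{Values.}
Background jumps are symmetric. Hence $J(\pi)=1/2+\sigma G(\pi)$, where
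\[
G(\pi)=\tfrac12\,\EE_\pi\big[\gamma^\tau\,\mathbf 1\{\text{the counter causes the absorption}\}\big]
\]
and $\tau$ is the first time in $\{+,-\}$. The function $G$ does not depend on $\sigma$.

Let $\pi_a$ always take action $a$. Then $G(\pi_0)=0$. Under $\pi_1$, the counter fires whenever $E_t$ occurs. For $t\ne t'$, the events $E_t$ and $E_{t'}$ are disjoint if $|t-t'|<L$ and independent otherwise. By Bonferroni's inequality, one of $E_{L-1},\dots,E_{L+H-2}$ occurs with probability at least $\kappa-\kappa^2/2\ge\kappa/2$. Independently, no background coin succeeds in the first $L+H$ steps with probability $\gamma^{L+H}$. Therefore
\[
G(\pi_1)\ge\tfrac12\,\gamma^{2(L+H)}\,\tfrac\kappa2\ge\gamma^{2L}\kappa/64 .
\]

\vskip5pt
\noindent\textbf{Indistinguishability.}
Let $O$ be an observed trajectory with the sign of the absorbing state, and the rewards that reveal it, erased. The law of $O$ does not depend on $\sigma$. Let $\psi(O)$ be the conditional probability that the counter caused the absorption, with $\psi=0$ if no absorption is observed. Given $O$, the erased sign equals $\sigma$ with probability $(1+\psi)/2$.

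Let $Q_\sigma$ be the law of one observed trajectory. Let $Q_0$ be the law obtained from $O$ by inserting a fair sign. Then $\chi^2(Q_\sigma\|Q_0)=\EE[\psi^2]$. Absorption by the counter at step $t$ requires that no background jump occurred earlier, so
\[
\EE[\psi]\le\sum_{t\ge0}\gamma^t\,\frac\kappa H\Big(\frac\Delta2\Big)^L=\kappa\Big(\frac\Delta2\Big)^L .
\]

Next suppose that $\psi(O)>0$ and that the state leaves $\circ$ at step $t$. The pairs $(Z,A)$ at steps $t-L+1,\dots,t$ then all equal $(1,1)$. We compare two explanations of these $L$ steps, conditionally on everything before the possible redraw at time $t-L+1$.
\begin{itemize}
\item The counter fires at step $t$ and causes the absorption. This has probability $(\kappa/H)(\Delta/2)^L\gamma^L$.
\item The confounder is redrawn to $0$ and equals $0$ throughout, every pair is $(1,1)$, and the first background jump occurs at step $t$. This has probability
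\[
\frac{1-\lambda}2\Big(\frac{1+\lambda}2\Big)^{L-1}2^{-L}\,\frac{\gamma^{L-1}}H\ \ge\ \frac{(1-\lambda)\,4^{-L}\gamma^{L}}H .
\]
\end{itemize}
In both cases $U_{t+1}=0$ unless it is redrawn, so the rest of $O$ has the same conditional law. Hence $\psi(O)$ is at most the ratio of the two probabilities, which is at most $\kappa(2\Delta)^L/(1-\lambda)$. It follows that
\[
\chi^2(Q_\sigma\|Q_0)\le\frac{\kappa^2\Delta^{2L}}{1-\lambda}\le\frac1{8N}.
\]
Each $Q_\sigma^{\otimes N}$ is thus within $\frac12\sqrt{e^{1/8}-1}<1/4$ of $Q_0^{\otimes N}$ in total variation. The two data laws are therefore within $1/2$ of each other.

\vskip5pt
\noindent\textbf{Combining Everything.}
Let $E$ be the event $G(\widehat\pi)\le G(\pi_1)/2$. If $\sigma=+$ and $E$ occurs, then $\widehat\pi$ is worse than $\pi_1$ by at least $G(\pi_1)/2$. If $\sigma=-$ and $E$ fails, then it is worse than $\pi_0$ by at least the same amount. These two probabilities sum to at least $1/2$, so one of them is at least $1/4$. \qed

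\subsection{Proof of Corollary~\ref{cor:lower}}\label{prf:corlower}

For (a), let $\varepsilon\le\min\{\lambda,1-\lambda\}/2048$, and let $L$ be the largest integer for which $\kappa\ge2048\varepsilon$. Then $L\ge1$ and $\kappa<2048\varepsilon/\lambda\le1$. If $c'$ is small enough, then $L\le H$, so $\gamma^{2L}\kappa/128\ge\varepsilon$. The maximality of $L$ also gives $\lambda^{-L}>H(1-\lambda)/(4096\varepsilon)$. Theorem~\ref{thm:lower} therefore forces
\[
N>\frac{(1-\lambda)\lambda^2}{8\,(2048\varepsilon)^2}\Big(\frac{H(1-\lambda)}{4096\varepsilon}\Big)^{2\log(1/\Delta)/\log(1/\lambda)} .
\]

For (b), fix $H$, let $L\to\infty$, and take $N_L=\lfloor(1-\lambda)/(8\kappa^2\Delta^{2L})\rfloor$. The suboptimality in Theorem~\ref{thm:lower} is at least $c\sqrt{1-\lambda}\,(\gamma^2/\Delta)^LN_L^{-1/2}$. Since $\log N_L$ grows linearly in $L$, the factor $(\gamma^2/\Delta)^L$ grows as a positive power of $N_L$.

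For (c), take $L=H$. Then $\kappa=\gamma^{H-1}/2\in[1/8,1/2]$. Hence $(1-\lambda)/(8\kappa^2)\ge1/(2H)$ and $\gamma^{2L}\kappa/128\ge2^{-14}$. \qed

\end{document}
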